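# The Price of a Plain Average

Claude

*Autonomous unpublished manuscript*

## Switch–Length Laws for Exact Equal-Weight Cancellation of High-Degree Drift

### Abstract

A modulated measurement rejects polynomial drift with no increase in variance exactly when the plain signed average of its readings cancels the drift. We ask how many consecutive, equally spaced readings and how many polarity switches this requires for drift of degree below $m$, as $m\to\infty$. The classical Thue–Morse schedule uses $2^m$ readings and about $2^{m+1}/3$ switches.

We prove that polynomially many switches suffice, and that the length they force follows a staircase. For every fixed real $c\ge20$, the shortest schedule with at most $m^c$ switches has length $\exp((1+o(1))\,m/\lfloor c\rfloor)$. For a superpolynomial budget $\nu$ with $\log\nu=o(\sqrt{m\log m})$, the logarithm of the shortest length is asymptotic to $X\log X$, where $X=m/\log\nu$.

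Both laws have an arithmetic cause. Each odd prime power that fails to divide the length $N$ gives a lower bound on the number of switches. The largest of these bounds, of order $\Gamma$, is the true minimum up to a factor polynomial in $m$ and $\log N$, provided that $m$ is large, $N\ge\Gamma^8$, and $N$ is divisible by a power of two that is at least $2m$. On a sufficiently fine binary clock the minimum is $3^{m/2}$, up to a polynomial factor. The upper bounds are existence theorems and do not supply an efficient algorithm.

**Keywords:** drift rejection; trend-free design; switching cost; Littlewood polynomials; digital dynamical decoupling; geometry of numbers.

## 1 Correction weights have a price

An instrument reads a constant signal against a drifting zero point. The experimenter can reverse the signal between readings and choose weights afterwards. *Out-Learn* [1] makes this a construction problem, with separate prices for reading, switching and waiting. Under bounded errors and known gain, it shows that $d+2$ readings suffice against drift of degree $d$.

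Its weights can be very unequal. The main example uses $(-1,5,-5,1)/8$. Under uncorrelated noise of unit variance, this contrast has variance $13/16$, while a plain average of four readings has variance $1/4$. Swanson and Schlamminger [2] call the resulting loss of precision the statistical cost of drift removal. The pattern ABBA removes linear drift at no such cost.

This paper asks what zero statistical cost requires in the other two resources, time and switching. Call $\sigma\in\{-1,1\}^N$ a *schedule*, and call it *lossless of order $m$* if

$$\sum_{j=0}^{N-1}\sigma_j\,j^i=0\qquad(0\le i<m).\tag{1}$$

Write $\nu(\sigma)$ for its number of sign changes. Let $S(N,m)$ be the least $\nu(\sigma)$ among lossless schedules of length $N$ and order $m$. Let $T(m,\nu)$ be the least $N$ with $S(N,m)\le\nu$. Empty minima are infinite.

### 1.1 Eight readings show the obstruction

The Thue–Morse schedule $(+,-,-,+,-,+,+,-)$ cancels quadratic drift. Record its jumps, including the two ends, in a polynomial:

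$$Q=1-2x+2x^3-2x^4+2x^5-2x^7+x^8 .$$

The absolute values of the coefficients sum to $12=2\nu+2$. Reducing the exponents modulo three gives $3(1-2x+x^2)$.

The factor three is forced. At order $m$ it becomes $3^{\lfloor m/2\rfloor}$, and parity prevents the reduced polynomial from vanishing unless three divides $N$. A binary or decimal clock therefore needs exponentially many switches, however finely it divides time. Every other odd prime imposes a similar choice: divide the length, or pay in switches.

This obstruction adapts an argument of Boyd [3]. The main work of the paper is to prove matching upper bounds.

### 1.2 What is proved

For a prime power $q=p^a$, put

$$\gamma_q=p^{m/\varphi(q)},\qquad \Gamma(N,m)=\max\{\gamma_q:\ q\text{ an odd prime power},\ q\nmid N\}.\tag{2}$$

1. **The divisors of $N$ determine the switching cost** (Theorem 6.1). If $m$ is large, $N\ge\Gamma^8$, and a power of two at least $2m$ divides $N$, then
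$$\Gamma/4\le S(N,m)\le\Gamma\,m^{16}(\log N)^3 .$$

2. **Superpolynomial budgets obey a smooth law** (Theorem 6.3). If $\log\nu/\log m\to\infty$ and $\log\nu=o(\sqrt{m\log m})$, then
$$\log T(m,\nu)\sim\frac{m}{\log\nu}\log\frac{m}{\log\nu}.$$

3. **Polynomial budgets obey a staircase** (Theorem 7.1). For every fixed real $c\ge20$,
$$\log T(m,m^c)\sim\frac{m}{\lfloor c\rfloor}.$$

Thus raising the budget from $m^{20}$ to $m^{20.99}$ leaves the exponential rate of the shortest schedule unchanged. Raising it to $m^{21}$ lowers that rate.

## 2 What a lossless schedule guarantees

### 2.1 The measurement model

Normalize the gain to one and read every slot:

$$y_j=\sigma_jf+v(j)+\varepsilon_j,\qquad 0\le j<N .$$

Here $f$ is the signal and $v$ is an unknown polynomial of degree below $m$. The errors are uncorrelated, with mean zero and variance one.

A linear estimate $w^Ty$ is unbiased exactly when $w^T\sigma=1$ and $w$ annihilates the drift. Its variance is $\|w\|_2^2\ge1/N$, by Cauchy–Schwarz. Equality requires $w=\sigma/N$, which is admissible exactly when (1) holds. This contrast also has $\|w\|_1=1$, the least possible bounded-error amplification. When every slot is read, the acquisition cost of [1] depends only on $N$ and $\nu$. So $T(m,\nu)$ describes the cost frontier of lossless schedules for all prices at once.

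There is also a continuous-time interpretation. Integration over $[j,j+1]$ maps the polynomials of degree below $m$ bijectively to themselves. Hence (1) says that the step function defined by $\sigma$ has $m$ vanishing moments. This is the filter-order condition for clocked dynamical decoupling of classical dephasing noise [7], with one pulse per switch.

### 2.2 Conventions and classical tools

We identify $\mathbb R^N$ with the polynomials of degree below $N$. Norms and inner products refer to coefficients. Condition (1) means that $(1-x)^m$ divides $\sigma(x)$. A polynomial is *ternary* if its coefficients lie in $\{-1,0,1\}$. We write

$$U=1+x+\dots+x^{N-1},\qquad u_t=\frac{1+x+\dots+x^{t-1}}{t},\qquad V(\rho)=\sum_j|\rho_{j+1}-\rho_j|,$$

where the last sum runs over adjacent entries of a finite vector.

The letter $p$ denotes a prime, $q$ a prime power, and $\Lambda(p^a)=\log p$. Logarithms are natural unless a base is shown. We often use that $\log x/(x-1)$ decreases for $x>1$. We also use the following published results.

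- **Prime number theorem.** $\sum_{p\le x}\log p\sim\sum_{q\le x}\Lambda(q)\sim x$.
- **Cyclotomic arithmetic.** For $n'<n$, the absolute resultant of $\Phi_{n'}$ and $\Phi_n$ is $p^{\varphi(n')}$ if $n/n'$ is a power of the prime $p$, and is $1$ otherwise [10]. The absolute discriminant of $\Phi_n$ is at most $n^{\varphi(n)}$. If $\zeta$ has order $q=p^a$, then $1-\zeta$ has norm $p$, and $p$ is a unit times $(1-\zeta)^{\varphi(q)}$ in $\mathbb Z[\zeta]$.
- **Transference** [11]. For a Euclidean lattice of rank $r\ge1$, the covering radius in its span, multiplied by the length of a shortest nonzero dual vector, is at most $r$.

## 3 Every missing prime demands switches

**Lemma 3.1 (Local switching cost).** *Let $\sigma$ be lossless of order $m$ and length $N$, with $\nu$ switches.*

*(a) If the odd prime power $q$ does not divide $N$, then $2\nu+2\ge\gamma_q$.*

*(b) If the odd prime $p$ does not divide $N$, and $m=r(p-1)+t$ with $0\le t<p-1$, then $2\nu+2\ge p^r(t+2)$.*

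*Proof.* Put $Q=(1-x)\sigma$. Then $\|Q\|_1=2\nu+2$, the polynomial $(1-x)^{m+1}$ divides $Q$, and $Q\equiv1-x^N\pmod2$.

(a) Let $\zeta$ have order $q=p^a$. Since $\zeta^N\ne1$, the number $1-\zeta^N$ has odd norm, so $Q(\zeta)\ne0$. The norm of $Q(\zeta)$ is then a nonzero multiple of $p^{m+1}$. Its absolute value is at most $(2\nu+2)^{\varphi(q)}$.

(b) The polynomial $(1-x)^p-(1-x^p)$ is divisible by $p$ and vanishes at $1$. Thus $(1-x)^p\equiv p(1-x)w$ modulo $x^p-1$, for some $w\in\mathbb Z[x]$. Iteration gives
$$(1-x)^{m+1}\equiv p^rw^r(1-x)^{t+1}\pmod{x^p-1}.$$
The remainder of $Q$ is therefore $p^rY$, where $Y$ is the remainder of an integer multiple of $(1-x)^{t+1}$. Reduction modulo two shows that $Y\ne0$.

If $p$ divides $Y$, then $\|Y\|_1\ge p\ge t+2$. Otherwise $Y$ is a nonzero polynomial over $\mathbb F_p$ of degree below $p$. It is divisible there by $(1-x)^{t+1}$, because $x^p-1=(x-1)^p$. Hence $\sum_jY_jj^i=0$ in $\mathbb F_p$ for $0\le i\le t$, and the Vandermonde determinant forces at least $t+2$ nonzero coefficients. In both cases $\|Q\|_1\ge p^r\|Y\|_1\ge p^r(t+2)$. $\square$

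The prime two acts differently. Since $(1-x)^{m+1}$ divides $1-x^N$ modulo two, $N$ must be divisible by a power of two exceeding $m$ [4, Theorem 4.1].

## 4 Imposing the forced zeros leaves a well-behaved lattice

Lemma 3.1 reflects a general fact: a small integer polynomial with a high-order zero at $1$ must also vanish at certain other roots of unity. We impose those zeros from the start. The multiples of the resulting polynomial then admit the covering bound of Corollary 4.3.

### 4.1 The modulus and its short relations

Throughout Sections 4 and 5, put $\ell=\log N$ and assume that $N$ and a real parameter $L$ satisfy

$$\ell\ge\sqrt m,\qquad m^2\le L\le N^{1/8},\qquad \log L\ge 4m/\ell .\tag{3}$$

The order $m$ exceeds a sufficiently large absolute constant. All asymptotic notation in these two sections is uniform in $N$ and $L$.

Let $\mathcal Q$ be the set of prime powers, odd or even, with $\gamma_q>L$. Define

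$$a_1=m,\qquad a_q=\left\lceil\frac{4\log\gamma_q}{\ell}\right\rceil\quad(q\in\mathcal Q),\qquad G=\prod_n\Phi_n^{a_n},$$

with $a_n=0$ for every other $n$. Let $\mathcal L$ be the lattice of multiples of $G$ in $\mathbb Z^N$.

If $p>m$, then $\gamma_{p^a}\le m+1<L$. So each $q=p^a\in\mathcal Q$ has $p\le m$, and $\gamma_q>m^2$ gives

$$\varphi(q)<m/2,\qquad q<m .\tag{4}$$

The definition also gives

$$a_q\le1+\frac{4m\Lambda(q)}{\ell\,\varphi(q)}\le1+\frac{4m\log2}{\ell}\le m .\tag{5}$$

Since $\gamma_{p^a}$ decreases with $a$, we have $a_{n'}\ge a_n$ whenever $n'\mid n$. Comparing multiplicities of roots shows that

$$G(x)\text{ divides }G(x^k)\text{ in }\mathbb Z[x,x^{-1}]\text{ for every integer }k\ne0 .\tag{6}$$

Finally, set $W=\lceil m^2\log^2m\rceil$. Note that $\log^2W=o(\ell)$.

**Lemma 4.1 (Short relations).**

*(a) There is a ternary multiple $J$ of $G$ with $J(0)=1$ and $\deg J<W$.*

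*(b) There are a set $Z\subseteq\{0,\dots,N-1\}$ of size $s\le3m^2\ell$ and a linear projection $\pi:\mathbb R^N\to\mathbb R^Z$ such that each $\pi(x^j)$ is ternary and $\pi F\equiv F\pmod G$ for all $F$.*

*Proof.* Call a set of exponents *dissociated* if the sums $\sum_{j\in A}x^j$ over its subsets $A$ are distinct modulo $G$. The residue of such a sum is determined by the integers
$$\sum_{j\in A,\ j\equiv b\ (\mathrm{mod}\ n)}j^i\qquad(0\le b<n,\ 0\le i<a_n),$$
because these determine its relevant derivatives at each root of $G$. If all exponents lie in $[0,M)$, each of these integers takes at most $(2M)^{a_n}$ values. By (3)–(5) and the prime number theorem,
$$\sum_nna_n^2\le m^2+O(m^2/\log m)+O(m\log^3m)\le2m^2 .$$
A dissociated subset of $[0,M)$ therefore has at most $2m^2\log_2(2M)$ elements.

It follows that $\{0,\dots,W-1\}$ is not dissociated. Subtracting two congruent sums and dividing by a signed monomial gives $J$.

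For (b), take a maximal dissociated subset $Z$ of $\{0,\dots,N-1\}$. By maximality, each $x^j$ with $j\notin Z$ is congruent to a ternary polynomial supported on $Z$. Choose one as $\pi(x^j)$, and put $\pi(x^z)=x^z$ for $z\in Z$. $\square$

### 4.2 A small integer-valued functional must vanish

**Theorem 4.2 (Rigidity).** *Assume (3). Let $\theta\in\mathbb R^N$ satisfy $\|\theta\|_\infty\le1/(LW^3)$. If $\langle\theta,F\rangle$ is an integer for every $F\in\mathcal L$, then it is zero for every $F\in\mathcal L$.*

*Proof.* Let $E$ be the shift, $(E\theta)(j)=\theta(j+1)$, so that $\langle\theta,x^jF\rangle=(F(E)\theta)(j)$.

**Step 1: only roots of unity occur.** By (6), $x^jJ(x^k)$ lies in $\mathcal L$ whenever $j\ge0$, $k\ge1$ and its degree is below $N$. Its pairing with $\theta$ is an integer of absolute value at most $W\|\theta\|_\infty<1$, hence zero. The case $k=1$ lets us extend $\theta$ to all of $\mathbb Z$ with $J(E)\theta=0$.

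Every sequence $F(E)\theta$ satisfies this same recurrence, whose extreme coefficients are $\pm1$. If such a sequence is zero, or integral, at $W$ consecutive places, it is so everywhere. Since $N>W^2+W$, we conclude that $J(E^k)\theta=0$ for $1\le k\le W$, and that $\psi=G(E)\theta$ is an integer sequence.

If $\alpha$ is a root of the minimal polynomial of $\theta$, then $\alpha,\alpha^2,\dots,\alpha^W$ are roots of $J$. Two of them coincide, so $\alpha$ is a root of unity of order below $W$.

We must show that $\psi=0$. Suppose otherwise. The minimal polynomial of $\psi$ is rational and divides both $J/G$ and the minimal polynomial of $\theta$. So it has the form $\prod_{n<W}\Phi_n^{b_n}$. Put
$$e_n=a_n+b_n,\qquad H=\prod_n\Phi_n^{e_n}.$$
Then $H$ divides $J$, and $H(E)\theta=0$.

Call an index $n$ *active* if $b_n\ge1$. Set $R=\ell/4$, and choose an active $n$ that maximizes

$$n\,\bigl(1+R(e_n-1)\bigr).\tag{7}$$

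Write $i=e_n-1$. Then $a_n\le i<W$.

**Step 2: a nonzero algebraic integer.** For a primitive $n$th root of unity $\zeta$, put $H_\zeta=H/(x-\zeta)^{i+1}$. The $\zeta$-component of $\theta$ is $\zeta^j$ times a polynomial in $j$ of degree at most $i$. Let the constant $c_\zeta$ be the $i$th forward difference of that polynomial. Applying $H/(x-\zeta)$ to $\theta$ gives the sequence $\beta_\zeta\zeta^j$, where
$$\beta_\zeta=\zeta^i\,c_\zeta\,H_\zeta(\zeta).$$

The same sequence results from applying $(H/G)/(x-\zeta)\in\mathbb Z[\zeta][x]$ to the integer sequence $\psi$. It is nonzero by the minimality of $H/G$. Thus the $\beta_\zeta$ are the conjugates of a nonzero element of $\mathbb Z[\zeta]$, and

$$\prod_\zeta|c_\zeta|\,|H_\zeta(\zeta)|\ge1 .\tag{8}$$

**Step 3: the coefficient $c_\zeta$ is small.** For each root $\xi$ of $H_\zeta$, counted with multiplicity, let $t_\xi\le W^2$ be the order of $\xi/\zeta$. Put $A(x)=\prod_\xi u_{t_\xi}(x/\zeta)$. Then $H_\zeta$ divides $A$, and
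$$A(\zeta)=1,\qquad\|A\|_1\le1,\qquad\deg A\le W^3 .$$

Let $h=\lfloor N/(2W)\rfloor$. The polynomial $A(x)\bigl((x/\zeta)^h-1\bigr)^i$ has degree below $N$, and the absolute values of its coefficients sum to at most $2^i$. It annihilates every other component of $\theta$ and sends the $\zeta$-component to $h^ic_\zeta\zeta^j$. Evaluation at $j=0$ gives
$$|c_\zeta|\le\frac{(2/h)^i}{LW^3}.$$

The product of the numbers $|H_\zeta(\zeta)|$ equals
$$|\operatorname{disc}\Phi_n|^{\,i+1}\prod_{n'\ne n}|\operatorname{Res}(\Phi_n,\Phi_{n'})|^{e_{n'}} .$$
Insert these facts into (8), take logarithms, and divide by $\varphi(n)$. The resultant formula yields

$$\log(LW^3)+(1-o(1))\,i\ell\ \le\ (i+1)\log W+\sum_q e_{nq}\Lambda(q)+\sum_{q\mid n}e_{n/q}\frac{\varphi(n/q)}{\varphi(n)}\Lambda(q).\tag{9}$$

**Step 4: the right side of (9) is too small.** We split each sum according to whether its index, $nq$ or $n/q$, is active. For an inactive index, $e=a$. We use $\varphi(n/q)/\varphi(n)\le1/\varphi(q)\le2/q$.

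*Active indices $nq$.* The choice (7) gives $q\le1+Ri$ and $e_{nq}\le1+i/q$. There are no such terms when $i=0$. Otherwise they contribute at most
$$\sum_{q\le1+Ri}\Lambda(q)+i\sum_{q<W}\frac{\Lambda(q)}q\le\left(\tfrac14+o(1)\right)i\ell .$$

*Active indices $n/q$.* The choice (7) gives $e_{n/q}\le1+q/R+qi$. Since $\sum_{q\mid n}\Lambda(q)=\log n$, these terms contribute at most
$$(1+2/R+2i)\log n\le(1+o(1))\log W+o(i\ell).$$

*Inactive indices $nq$.* A nonzero term requires $n=1$ or $n\in\mathcal Q$. If $n\in\mathcal Q$, then $nq<m$ is a power of the same prime, and the total is at most $a_n\log m\le i\log m$. If $n=1$, then $i\ge m$, and the total is at most $\sum_{q\in\mathcal Q}a_q\Lambda(q)=O(m)$ by (3)–(5). Either way the contribution is $o(i\ell)$.

*Inactive indices $n/q$.* There are none if $n=1$. If $n=p^t$, then (5) bounds their contribution by
$$\frac{\log p}{\varphi(n)}\Bigl(m+\sum_{b=1}^{t-1}a_{p^b}\varphi(p^b)\Bigr)\le\Bigl(1+\frac{4\log W}{\ell}\Bigr)\log\gamma_n+1 .$$
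For $n\in\mathcal Q$ we have $\log\gamma_n\le a_n\ell/4\le i\ell/4$, so this is at most $(\frac14+o(1))i\ell$. For $n\notin\mathcal Q$ we have $\log\gamma_n\le\log L\le\ell/8$, so it is at most $\log L+\frac12\log W+1$.

If $n$ has two or more prime factors, a nonzero term requires $n/q$ to be a prime power. At most two values of $q$ qualify. By (5) and (3), they contribute at most
$$2\log2\,\Bigl(1+\frac{4m\log2}{\ell}\Bigr)\le2+\frac{4m}{\ell}\le2+\log L .$$

Adding these estimates, the right side of (9) is at most
$$\log L+\left(\tfrac52+o(1)\right)\log W+\left(\tfrac12+o(1)\right)i\ell .$$
This is smaller than the left side, a contradiction. So $\psi=0$, and $\theta$ annihilates the polynomials $x^jG$ that generate $\mathcal L$. $\square$

**Corollary 4.3 (Covering bound).** *Assume (3). Every real multiple of $G$ supported on $Z$ lies within Euclidean distance $s^{3/2}LW^3$ of an element of $\mathcal L$ supported on $Z$.*

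*Proof.* These real multiples form a rational subspace, so they are spanned by the lattice $\mathcal L_Z=\mathcal L\cap\mathbb Z^Z$. We may assume that its rank is positive.

Let $\vartheta$ be a nonzero vector of its dual lattice, and put $\theta(j)=\langle\vartheta,\pi(x^j)\rangle$. For $F\in\mathcal L$, the pairing $\langle\theta,F\rangle=\langle\vartheta,\pi F\rangle$ is an integer. It is not always zero, because $\pi$ fixes $\mathcal L_Z$. Theorem 4.2 gives
$$\frac1{LW^3}<\|\theta\|_\infty\le\sqrt s\,\|\vartheta\|_2 .$$
The rank is at most $s$, so transference proves the claim. $\square$

## 5 A real schedule can be made exact with few extra switches

The first step replaces real entries by signs while controlling both a vector sum and the number of switches.

**Lemma 5.1 (Rounding).** *Let $v_1,\dots,v_n\in[-1,1]^s$ and $\rho\in[-1,1]^n$. There is $\sigma\in\{-1,1\}^n$ with*
$$\Bigl\|\sum_j(\sigma_j-\rho_j)v_j\Bigr\|_\infty\le s,\qquad\nu(\sigma)\le\tfrac12V(\rho)+s(3+\log_2n).$$

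*Proof.* A *run* is a maximal interval on which a vector is constant. It is *fractional* if its value lies in $(-1,1)$. Among the vectors $\rho'\in[-1,1]^n$ with $\sum\rho'_jv_j=\sum\rho_jv_j$, consider those minimizing $V$. Choose one with the fewest fractional runs.

Suppose it has more than $s$ fractional runs. Then some nonzero $\delta$, constant on each of them and zero elsewhere, satisfies $\sum\delta_jv_j=0$. The function $V(\rho'+t\delta)$ is affine near $t=0$, hence constant there by minimality. It stays constant as $t$ increases, until a fractional run first reaches $\pm1$ or merges with a neighbour. At that point there are fewer fractional runs, a contradiction.

Mark every boundary between runs. There are at most $V(\rho)/2+2s$ marks. Treat the runs as blocks and repeat the following round.

1. Halve each fractional block of length at least two, as evenly as possible, and mark the cuts.
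2. While more than $s$ blocks are fractional, choose a nonzero direction that is constant on each fractional block, is zero elsewhere, and preserves the vector sum. Move along it until some block reaches $\pm1$.

Each round adds at most $s$ marks. After $\lceil\log_2n\rceil$ rounds, at most $s$ single entries remain fractional. Round each to a nearest sign. The resulting error is at most $s$, and every switch occurs at a mark. $\square$

The remaining error is removed by reserving, in advance, groups of slots that can be reversed together.

**Theorem 5.2 (Exact completion).** *Assume (3). Let $P\in\mathbb Z^N$ have only odd entries. Let $\rho\in\mathbb R^N$ satisfy $\rho\equiv P\pmod G$ in $\mathbb R[x]$ and $\|\rho\|_\infty\le N^{-1/3}$. Then there is a schedule $\sigma\equiv P\pmod G$ with*
$$\nu(\sigma)\le\tfrac12V(\rho)+Lm^{14}\ell^3 .$$

*Proof.* Put $B=\lceil4s^{3/2}LW^3\rceil$. By (3), $sBW^3\le N^{1/8+o(1)}$.

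**Reserve slots.** For $z\in Z$ and $1\le k\le N/(2W)$, consider
$$C=x^z\bigl(1-J(x^{\pm k})\bigr),$$
with the plus sign if $z<N/2$ and the minus sign otherwise. This is a ternary vector in $\mathbb Z^N$ with at most $W$ nonzero entries. By (6), $C\equiv x^z\pmod G$. Call it a *proxy* for $z$.

For a fixed $z$, any given slot lies in the support of $C$ for at most $W$ values of $k$. Since $sBW^2<\lfloor N/(2W)\rfloor$, we can greedily choose $B$ proxies for every $z\in Z$, all with disjoint supports. Their union $\Omega$ has at most $sBW\le N^{1/3}$ slots.

**Sign the other slots.** Apply Lemma 5.1 to the entries of $\rho$ outside $\Omega$, in their natural order, with $v_j=\pi(x^j)$. Deleting entries does not increase $V$. Extend the resulting signs by zero on $\Omega$ to a vector $\sigma'$. Then
$$\|\pi(\sigma'-\rho)\|_\infty\le s+|\Omega|N^{-1/3}\le s+1 .$$

**Remove the error.** Let $\sigma^+$ be $\sigma'$ plus the sum of all chosen proxies. This is a schedule, so $w=(\sigma^+-P)/2$ is integral. Put
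$$\tau=\frac B2\sum_{z\in Z}x^z+\frac12\,\pi(\sigma'-\rho).$$
Since $\rho\equiv P$, we have $w\equiv\tau\pmod G$. Thus $\pi w-\tau$ is a real multiple of $G$ supported on $Z$.

Subtract from $\pi w$ the lattice vector supplied by Corollary 4.3. The result is an integer vector $r=\sum_{z\in Z}r_zx^z$ with $r\equiv w\pmod G$ and
$$|r_z-B/2|\le s^{3/2}LW^3+(s+1)/2\le B/2 .$$
Hence $0\le r_z\le B$. Negate $r_z$ of the proxies of each $z$. The new schedule satisfies
$$\sigma\equiv\sigma^+-2r\equiv\sigma^+-2w=P\pmod G .$$

Inserting one reserved slot adds at most two switches. Therefore
$$\nu(\sigma)-\tfrac12V(\rho)\le s(3+\log_2N)+2sBW=O\bigl(Lm^{13}(\log m)^8\ell^{5/2}\bigr),$$
which is at most $Lm^{14}\ell^3$. $\square$

The theorem places no bound on the entries of $P$. A suitable $P$ can therefore be found by algebra alone.

**Lemma 5.3 (Odd multiples).** *Assume (3), and suppose that a power of two at least $2m$ divides $N$. Put $G_1=\prod_{n\mid N}\Phi_n^{a_n}$. Some multiple of $G_1$ in $\mathbb Z^N$ has only odd entries.*

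*Proof.* Write $N=2^vN'$ with $N'$ odd. Over $\mathbb F_2$, we have $x^N-1=\prod_{n\mid N'}\Phi_n^{2^v}$.

Each odd $q\in\mathcal Q$ has $a_q\le m<2^v$. For an even $q\in\mathcal Q$, the polynomial $\Phi_q$ reduces to $(x-1)^{\varphi(q)}$, and $\varphi(q)<m\log2/\log L$. By (5), the total exponent of $x-1$ in the reduction of $G_1$ is at most
$$m+\sum_{q\in\mathcal Q\text{ even}}a_q\varphi(q)=m+O(m/\log m)+O(\sqrt m\log m)\le2^v-1 .$$
So $G_1$ divides $U=(x^N-1)/(x-1)$ over $\mathbb F_2$. Lift the quotient to a polynomial with coefficients $0$ and $1$, and multiply by $G_1$. $\square$

## 6 The divisors of the length decide the number of switches

### 6.1 The local bound is sharp up to a polynomial factor

**Theorem 6.1 (Switching cost of a given clock).** *There is an absolute constant $m_0$ with the following property. Let $m\ge m_0$ and $\Gamma=\Gamma(N,m)$. If $N\ge\Gamma^8$ and a power of two at least $2m$ divides $N$, then*
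$$\Gamma/4\ \le\ S(N,m)\ \le\ \Gamma\,m^{16}(\log N)^3 .$$
*The lower bound holds for all $N,m\ge1$.*

*Proof.* A lossless schedule has $\nu\ge1$, so Lemma 3.1(a) gives $\Gamma\le2\nu+2\le4\nu$.

For the upper bound take $L=\max\{\Gamma,m^2\}$. Since $N\ge2m$ is large, the prime number theorem gives an odd prime $p\le2\ell$ that does not divide $N$. Hence
$$\log\Gamma\ge\frac{m\log(2\ell)}{2\ell}\ge\frac{4m}{\ell}.$$
Together with $\ell\ge8\log\Gamma$, this gives $\ell\ge\sqrt m$, and then all of (3).

Each odd $q\in\mathcal Q$ divides $N$ because $\gamma_q>\Gamma$. Each even one divides $N$ by (4). So $G_1=G$, and Lemma 5.3 supplies a multiple $P$ of $G$ with odd entries. Apply Theorem 5.2 with $\rho=0$. The resulting schedule is divisible by $G$, hence lossless, and has at most $Lm^{14}\ell^3\le\Gamma m^{16}\ell^3$ switches. $\square$

Both hypotheses strengthen necessary conditions. Any lossless schedule has $N\ge\nu+1\ge\Gamma/2$, and its length is divisible by a power of two exceeding $m$.

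**Corollary 6.2 (Binary clocks).** *For all $b$, $S(2^b,m)\ge3^{m/2}/4$. For large $m$ and every $b\ge7m$, $S(2^b,m)\le3^{m/2}m^{20}$.*

*Proof.* Here $\Gamma=\gamma_3=3^{m/2}$, and $2^{7m}\ge\Gamma^8$. Theorem 6.1 gives the lower bound for all $b$ and the upper bound for $b=7m$. Replacing $\sigma(x)$ by $(1+x)\sigma(x^2)$ doubles the length while preserving losslessness and the number of switches. $\square$

### 6.2 A superpolynomial budget gives a smooth law

**Theorem 6.3 (Superpolynomial budgets).** *Let $m\to\infty$, and let $\nu=\nu(m)$ satisfy $\log\nu/\log m\to\infty$ and $\log\nu=o(\sqrt{m\log m})$. With $X=m/\log\nu$,*
$$\log T(m,\nu)\sim X\log X .$$

*Proof.* Put $K=X\log X$. The hypotheses give $K\to\infty$ and
$$K=o(m),\qquad\log\nu=o(K),\qquad\frac{m\log K}{K}\sim\log\nu .$$
Fix $0<\delta<1$.

Every odd prime $p\le(1-\delta)K$ has $\log\gamma_p\ge(1+o(1))(1-\delta)^{-1}\log\nu$. For large $m$ this exceeds $\log(2\nu+2)$. By Lemma 3.1(a), all these primes divide the length of any lossless schedule within the budget. So $\log T\ge(1-\delta-o(1))K$.

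Conversely, let $K'=\lfloor(1+\delta)K\rfloor$ and
$$N=2^{\lceil\log_2(2m)\rceil}\operatorname{lcm}(1,\dots,K').$$
Then $\log N\sim K'$. A prime power $q\nmid N$ exceeds $K'$, and $\Lambda(q)/\varphi(q)\le\log q/(q-1)$. Therefore
$$\log\Gamma\le(1+o(1))(1+\delta)^{-1}\log\nu=o(\log N).$$
Theorem 6.1 applies and gives $S(N,m)\le\Gamma m^{19}\le\nu$ for large $m$. Letting $\delta\to0$ finishes the proof. $\square$

## 7 A polynomial budget buys time in steps

For polynomial budgets, the polynomial factor in Theorem 6.1 would hide the answer. We keep $L$ small instead, so that the overhead in Theorem 5.2 is additive. The primes missing from $N$ are then paid for directly, through a nonzero $\rho$.

**Theorem 7.1 (Staircase law).** *Fix an integer $k\ge20$. If $m\to\infty$ and $m^k\le\nu=o(m^{k+1})$, then*
$$\log T(m,\nu)\sim m/k .$$
*In particular, $\log T(m,m^c)\sim m/\lfloor c\rfloor$ for every fixed real $c\ge20$. The lower bound $\log T(m,\nu)\ge(1-o(1))m/k$ for $\nu=o(m^{k+1})$ holds for every fixed integer $k\ge1$.*

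*Proof.* **Lower bound.** Fix a small $\delta>0$, and let $p$ be a prime with $\delta m\le p\le(1-\delta)m/k$. Write $m=r(p-1)+t$ as in Lemma 3.1(b). Since $m\ge k(p-1)+\delta m$, either $r\ge k+1$, or $r=k$ and $t\ge\delta m$. In both cases $p^r(t+2)\ge(\delta m)^{k+1}$, which exceeds $2\nu+2$ for large $m$. Every such prime must therefore divide the length. Apply the prime number theorem and let $\delta\to0$.

**Choice of length.** For the upper bound, let $N$ be the least common multiple of all primes $p\le m/k+1$ and all prime powers $p^a\le4m$ with $a\ge2$. Then $\ell\sim m/k$, and a power of two at least $2m$ divides $N$. Take $L=m^2$. Conditions (3) hold for large $m$.

Let $\mathcal P$ consist of the members of $\mathcal Q$ that do not divide $N$. By (4), they are primes with
$$m/k<p-1<m/2 .$$
For these primes $\gamma_p\le m^k$, so $a_p=1$. Also $p^2>m$, so no higher power of $p$ lies in $\mathcal Q$. Thus $G=G_1\prod_{p\in\mathcal P}\Phi_p$.

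We construct an integer vector $P$ with odd entries and a real vector $\rho$, each satisfying

$$G_1\mid F,\qquad F(\zeta)=p^k\,U(\zeta)\quad\text{for every }\zeta\text{ of order }p\in\mathcal P .\tag{10}$$

These conditions determine $F$ modulo $G$, so they imply $\rho\equiv P\pmod G$.

**The integer vector.** Let $P_1$ be the multiple of $G_1$ from Lemma 5.3, and let $\zeta$ have order $p\in\mathcal P$. The number $p^kU(\zeta)-P_1(\zeta)$ is divisible by $2$, because $P_1\equiv U\pmod2$. It is also divisible by $(1-\zeta)^m$, because $k(p-1)>m$. These two divisors are coprime in $\mathbb Z[\zeta]$.

By the resultant formula, $(G/\Phi_p)(\zeta)$ is a unit times $(1-\zeta)^m$. Hence there is $Y_p\in\mathbb Z[x]$ of degree below $p-1$ with
$$p^kU(\zeta)-P_1(\zeta)=2\,(G/\Phi_p)(\zeta)\,Y_p(\zeta).$$
The same identity holds at all conjugates of $\zeta$. The vector $P=P_1+2\sum_{p\in\mathcal P}(G/\Phi_p)Y_p$ has odd entries and satisfies (10).

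**The real vector.** Divide $\mathcal P$ greedily into groups whose products are at most $\sqrt N$. Every product except possibly the last exceeds $\sqrt N/m$. Since $\sum_{p\in\mathcal P}\log p\le(\frac12+o(1))m$, there are at most $k+1$ groups.

Fix a group with product $D$, and put $M=(m/2+1)^k$. By the Chinese remainder theorem, there is a probability distribution $\mu$ on $\mathbb Z/D$ whose marginal modulo each $p\mid D$ gives mass $p^k/M$ to $N$ and the remaining mass to $0$. Define the $D$-periodic function
$$\chi(j)=DM\bigl(\mathbf 1_{D\mid j}-\mu(j)\bigr),\qquad\hat\chi(\xi)=\frac1D\sum_{j=0}^{D-1}\chi(j)\xi^j .$$
The mean of $|\chi|$ is at most $2M$. Moreover $\hat\chi(1)=0$, and $\hat\chi(\zeta)=p^k(1-\zeta^N)$ when $\zeta$ has order $p\mid D$. One function thus serves all primes of the group.

Next take the window
$$\omega=u_{\lfloor N/2\rfloor}\prod_{n=1}^{m}u_{Dn}^{\,m+1}.$$
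Its degree is below $N$, and its coefficients are nonnegative with sum one. The factor $u_D$ gives each residue class modulo $D$ total weight $1/D$. The first factor gives $\|(1-x)\omega\|_1\le2/\lfloor N/2\rfloor$. Put
$$Q_D(x)=\sum_j\omega_j\,\chi(j)\,x^j=\sum_{\xi^D=1}\hat\chi(\xi^{-1})\,\omega(\xi x).$$

Let $\zeta$ be a root of $G$, of order $n\le m$. Then $\xi\zeta$ is a $Dn$th root of unity, so $\omega(\xi x)$ vanishes at $\zeta$ to order at least $m+1$ unless $\xi\zeta=1$. Since $\hat\chi(1)=0$, the polynomial $Q_D$ vanishes to order at least $m+1$ at every root of $G$, apart from those of order $p\mid D$. At those roots it equals $p^k(1-\zeta^N)$.

Set $\rho_D=Q_D/(1-x)$. Then $V(\rho_D)\le\|Q_D\|_1\le2M$. The entries of $\rho_D$ are the partial sums of $\omega_j\chi(j)$, and the partial sums of $\chi$ are at most $2DM$ in absolute value. Summation by parts gives $\|\rho_D\|_\infty=O(DM/N)$.

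The sum $\rho$ of the vectors $\rho_D$ over all groups satisfies (10). For large $m$,
$$V(\rho)\le2(k+1)M,\qquad\|\rho\|_\infty=O(kM/\sqrt N)\le N^{-1/3}.$$

**Completion.** Theorem 5.2 gives a schedule $\sigma\equiv P\pmod G$. It is divisible by $(1-x)^m$, hence lossless. Since $\ell\le m$ and $k\ge20$,
$$\nu(\sigma)\le(k+1)(m/2+1)^k+m^{19}\le m^k$$
for large $m$. Therefore $\log T(m,\nu)\le\log N=(1+o(1))m/k$. $\square$

## 8 Closest earlier work and borrowed methods

**Drift-rejecting designs.** The separate prices for reading, switching and waiting are taken from *Out-Learn* [1]. The statistical cost comes from Swanson and Schlamminger [2]. Coster and Cheng [6] study the same conflict between trend-freeness and level changes for run orders of fractional factorial designs, using foldover constructions. Here there is one factor, the number of runs is free, and the degree of the trend grows.

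**Littlewood polynomials.** With no limit on switches, the shortest lossless schedule is the subject of Byrnes's problem. Boyd [3] proved a lower bound of $e^{(1+o(1))\sqrt m}$ for its length by combining parity with evaluation at roots of unity. Lemma 3.1 applies his method to the jump polynomial. Related congruences appear in [4, Proposition 4.3], and forced cyclotomic factors are used by Borwein and Mossinghoff [9].

Freiman and Litsyn [5] show that, for fixed $m$, every sufficiently large length with the necessary power of two is attainable. Buhler, Golan, Pratt and Wagon [4] determine the attainable lengths for $m=7,8$ and record a schedule of order $52$ and length $2^{51}$, due to Stong. Products of fixed examples have exponentially many readings and switches. I know of no earlier asymptotic law for the length under a switching budget.

**Dynamical decoupling.** With arbitrary real switching times, $m$ switches give $m$ vanishing moments, as in Uhrig's sequence [8]. Those times are generally irrational. Hayes, Khodjasteh, Viola and Biercuk [7] introduced Walsh sequences for binary clocks. The least pulse count in that family is $\lceil(2^{m+1}-2)/3\rceil$. Corollary 6.2 shows that, for the moment condition, the best exponential base over all binary-clock sequences is $\sqrt3$. Theorem 7.1 shows that other clocks permit polynomially many pulses.

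**Methods.** Lemma 4.1 uses the classical pigeonhole argument for equal power sums and the standard device of a maximal dissociated set. Lemma 5.1 is iterative rounding in the style of Beck and Fiala [12], and is a discrete relative of the Hobby–Rice theorem [13]. Reserving proxies follows the absorption method of Rödl, Ruciński and Szemerédi [14]. Kuperberg, Lovett and Peled [15] obtain exact combinatorial structures from divisibility conditions and bounded integer relations, by a different method. The specific contributions here are Theorem 4.2, its use with a controlled number of switches, and the laws of Sections 6 and 7.

## 9 What the laws leave open

The results concern exact cancellation, with equal weights and every slot in use. Each restriction matters. Unequal weights come close to the ideal variance at modest length [2]. If slots may be skipped, the ternary polynomial of Lemma 4.1 already has polynomial length.

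The threshold $20$ comes from the overhead in Theorem 5.2 and has not been optimized. For $1\le k<20$, only the lower bound of Theorem 7.1 is proved. A lossless schedule with $\nu$ switches gives two distinct multisets of $\nu+1$ integers with equal power sums through degree $m$. So a budget of $o(m^2)$ would improve the classical quadratic bound in the Prouhet–Tarry–Escott problem.

Theorem 7.1 does not describe the transition inside each window where $\nu$ is a constant multiple of $m^k$. Budgets with $\log\nu$ of order $\sqrt{m\log m}$ or larger lie outside Theorem 6.3. Finally, the constructions use pigeonhole and closest-vector choices and require large $m$, so they do not give practical schedules at low order.
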